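# An Elementary Proof of the Error Bound for Inconsistent Linear Inequalities and Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian proved that the residual of a finite, possibly inconsistent system of linear inequalities, measured in any norm and multiplied by an explicit constant, bounds the ∞-norm distance to the points of least total violation. We give a short proof that consists of minimizing a sum of squares over a cube. It uses no duality theorem, separation theorem or earlier error bound. It also shows that Mangasarian's constant can be replaced by the usual constant for consistent systems, which is never larger and can be smaller by an arbitrary factor. The bound for a dual pair of possibly infeasible linear programs improves in the same way.

**Keywords** error bounds; inconsistent linear inequalities; Hoffman constant; linear programs

An error bound converts a computable residual into an estimate of the distance to an unknown set. For consistent linear inequalities the subject goes back to Hoffman [7], and the constants involved are now well understood [1, 2, 5, 10, 11]. The simplest case is a single inequality $a^Tx \leqq \beta$ with $a \neq 0$. On a cube with center $x$ and radius $\rho$, the function $y\mapsto a^Ty$ is smallest at $x-\rho\,\mathrm{sign}(a)$, where it has dropped by $\rho\|a\|_1$. So the cube contains a solution exactly when

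$$\rho\,\|a\|_1 \geqq a^Tx-\beta .$$

We shall see that this computation, with a gradient in place of $a$, also handles an arbitrary finite system, even one without solutions.

Consider then

$$Ax \leqq b, \tag{1}$$

where $A$ is a real $m\times n$ matrix with rows $A_i$ and $b\in R^m$. Write $(\cdot)_+$ for the componentwise positive part, and let

$$X^1 := \arg\min_x \|(Ax-b)_+\|_1 \tag{2}$$

be the set of points of least total violation. We assume $A\neq0$, since otherwise $X^1=R^n$ and there is no distance to bound. Fix any norm $\|\cdot\|$ on $R^m$, with dual norm $\|w\|':=\max_{\|r\|=1}w^Tr$. The main theorem of Mangasarian [9, Theorem 1] states that the ∞-norm distance from any $x$ to $X^1$ is at most $\tau(A)\|(Ax-b)_+\|$, where

$$\tau(A) := \sup\left\{ \|w\|' \;\middle|\; \begin{array}{l} \|A^Tw\|_1=1,\quad w-e\gamma+s=0,\quad (w,\gamma,s)\geqq0,\\[2pt] \text{the support of }(w,\gamma,s)\text{ indexes linearly}\\ \text{independent rows of } \begin{bmatrix}A&I\\0&-e^T\\0&I\end{bmatrix}\end{array}\right\} \tag{3}$$

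and $e$ is the vector of ones. (The supremum is shown in [9] to be a finite maximum. We do not need this.)

The proof in [9], which is the only one we have found in the literature, writes the projection on $X^1$ as a linear program. It passes to a dual program in five groups of variables, and then applies strong duality, complementarity and the existence of a basic optimal solution. Even for consistent systems, the proofs known to us that give the constant (4) below rely on a theorem that supplies multipliers. They use separation or duality, as in [2, 5, 11], or a variational principle with subdifferential calculus, as in [1, 8].

The proof below needs no such theorem. It fixes in advance a cube of the claimed radius and minimizes on it the squared violations of a relaxed system. The gradient of this function is, by its formula, a nonnegative combination of violated rows, so the multipliers are already at hand. One chain of inequalities then shows that no row of the relaxed system can be violated. The nonemptiness of $X^1$ comes out of the same argument.

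Several ingredients are borrowed. Squared violations, and the relaxation of $b$ by a vector of violations, belong to Han's least-squares theory of linear inequalities [6]. See also [4], where least squares is used to prove theorems of the alternative. Deriving Hoffman's bound from a lower bound on generalized gradients is Ioffe's idea [8], and the use of such a bound on a ball resembles the decrease principle in [3]. The reduction to independent rows is Carathéodory's argument, which we include, and the final dual-norm estimate is the one in [9, 10]. Our contribution is to combine these into a direct proof.

Call $w\in R^m$ *basic* if $w\geqq0$ and the rows $A_i$ with $w_i>0$ are linearly independent. The usual constant for consistent systems [10] is

$$\sigma(A):=\max\{\|w\|' \mid w \text{ basic},\ \|A^Tw\|_1=1\}. \tag{4}$$

The maximum is taken over a nonempty finite union of compact sets, because $\|A^Tw\|_1$ is a norm on the vectors $w$ supported on a given set of independent rows. By scaling,

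$$\|w\|'\leqq\sigma(A)\,\|A^Tw\|_1\quad\text{for every basic } w. \tag{5}$$

We also have

$$\sigma(A)\leqq\tau(A). \tag{6}$$

Indeed, given $w$ admissible in (4), put $\gamma=\max_i w_i$ and $s=e\gamma-w$. In a vanishing combination of the rows selected in (3), the rows from $[A\ \ I]$ have zero coefficients because $w$ is basic. What remains is a combination of $-e^T$ and fewer than $m$ rows of $I$, since $s$ has a zero component, and these vectors are independent. Thus $(w,\gamma,s)$ is admissible in (3).

We can now prove Mangasarian's theorem, with the constant $\sigma(A)$.

**Theorem 1** ***(Distance to the points of least violation)*** *Let $A\neq0$ and $b$ be arbitrary, and let $\|\cdot\|$ be any norm on $R^m$. The closed set $X^1$ is nonempty, and for every $x\in R^n$*

$$\|x-p_1(x)\|_\infty\;\leqq\;\sigma(A)\,\|(Ax-b)_+\|\;\leqq\;\tau(A)\,\|(Ax-b)_+\|, \tag{7}$$

*where $p_1(x)$ is a point of $X^1$ nearest to $x$ in the ∞-norm.*

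**Proof** Put $\rho:=\sigma(A)\|(Ax-b)_+\|$ and $Q:=\{y \mid \|y-x\|_\infty\leqq\rho\}$. We claim that for every $\bar x\in R^n$ there is a $y\in Q$ with

$$(Ay-b)_+\leqq(A\bar x-b)_+ . \tag{8}$$

Given the claim, a minimizer of $\|(Ay-b)_+\|_1$ over the compact cube $Q$ is a minimizer over $R^n$. So $Q$ meets $X^1$, which together with (6) proves the theorem.

To prove the claim, let $h:=b+(A\bar x-b)_+$, so that $h\geqq b$ and $h\geqq A\bar x$. Let $y$ minimize the differentiable function $\frac12\|(Ay-h)_+\|_2^2$ over $Q$, and put $v:=(Ay-h)_+$. If $v=0$, then (8) holds. Suppose that $v\neq0$.

The gradient at $y$ is $g:=A^Tv$. It is nonzero, because $g^T(y-\bar x)\geqq v^T(Ay-h)=v^Tv>0$. By minimality, the derivative at $y$ toward the point $x-\rho\,\mathrm{sign}(g)$ of $Q$ is nonnegative, that is,

$$\rho\,\|g\|_1\leqq g^T(x-y). \tag{9}$$

Among the vectors $w\geqq0$ with $A^Tw=g$ and support contained in that of $v$, choose one of smallest support. This $w$ is basic. Otherwise $A^Td=0$ for some $d$ that has a positive component and vanishes wherever $w$ does, and $w-td$ with $t=\min_{d_i>0}w_i/d_i$ would be such a vector with smaller support. Moreover $w\neq0$ since $g\neq0$, and $A_iy>h_i\geqq b_i$ whenever $w_i>0$. Hence

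$$\begin{array}{rcll}
\rho\,\|g\|_1&\leqq&w^T(Ax-Ay)&\text{(by (9))}\\[2pt]
&<&w^T(Ax-b)&\text{(since } w^TAy>w^Tb)\\[2pt]
&\leqq&w^T(Ax-b)_+&\text{(since } w\geqq0)\\[2pt]
&\leqq&\|w\|'\,\|(Ax-b)_+\|&\text{(definition of the dual norm)}\\[2pt]
&\leqq&\rho\,\|g\|_1&\text{(by (5)),}
\end{array}$$

a contradiction. $\square$

As in [9], the theorem applies to the dual linear programs

$$\max\{c^Tx \mid Ax\leqq b,\ x\geqq0\},\qquad \min\{b^Tu \mid A^Tu\geqq c,\ u\geqq0\}. \tag{10}$$

Their constraints, together with the requirement $b^Tu\leqq c^Tx$, form the system $Nz\leqq k$, where

$$z=\begin{pmatrix}x\\u\end{pmatrix},\qquad N=\begin{pmatrix}0&-A^T\\A&0\\-I&0\\0&-I\\-c^T&b^T\end{pmatrix},\qquad k=\begin{pmatrix}-c\\b\\0\\0\\0\end{pmatrix}. \tag{11}$$

Its vector of violations, listed in the order of the rows of $N$, is

$$r(x,u):=(c-A^Tu,\ Ax-b,\ -x,\ -u,\ b^Tu-c^Tx)_+ . \tag{12}$$

Since $N\neq0$, Theorem 1 gives the following form of [9, Theorem 2].

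**Theorem 2** ***(Distance to the primal-dual pairs of least violation)*** *Let $A$, $b$ and $c$ be arbitrary, with neither program in (10) assumed feasible, and let $\|\cdot\|$ be any norm on $R^{2(m+n)+1}$. For every $(x,u)\in R^{n+m}$*

$$\|(x,u)-p_1(x,u)\|_\infty\;\leqq\;\sigma(N)\,\|r(x,u)\|\;\leqq\;\tau(N)\,\|r(x,u)\|, \tag{13}$$

*where $p_1(x,u)$ is a minimizer of $\|r\|_1$ nearest to $(x,u)$ in the ∞-norm.*

We close by comparing the two constants. When the residual is measured in a $p$-norm, $1\leqq p\leqq\infty$, no constant smaller than $\sigma(A)$ serves for all $x$ and all $b$ that make (1) consistent [11, Section 2.1]. For these norms, Theorem 1 therefore shows that admitting inconsistent systems does not increase the best constant. On the other hand, $\tau(A)/\sigma(A)$ can be arbitrarily large. Use the 1-norm for the residual, let $\varepsilon>0$, and take

$$A=\begin{pmatrix}1\\-1-\varepsilon\end{pmatrix},\qquad b=\begin{pmatrix}0\\-1-\varepsilon\end{pmatrix}. \tag{14}$$

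Then $\sigma(A)=1$, while $w=e/\varepsilon$, $\gamma=1/\varepsilon$, $s=0$ is admissible in (3), so $\tau(A)\geqq1/\varepsilon$. Here $X^1=\{1\}$. At $x=0$ the true distance is $1$, the first bound in (7) is $1+\varepsilon$, and the second is at least $(1+\varepsilon)/\varepsilon$.

This example also separates the error bound from the weak sharp minimum inequality noted at the end of [9], in which the unknown least total violation is subtracted from the 1-norm residual. At $x=0$ that difference is $\varepsilon$, so $\sigma(A)$ cannot replace $\tau(A)$ there. That inequality is not part of either theorem of [9], and we do not reprove it.
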